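# Distributed GNEP Algorithms without Multiplier Sharing or a Common Scale of Cost: Convergence in Ordinally Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Nash equilibria (GNEs) of a game depend only on how each agent ranks outcomes. Distributed algorithms for computing them rely on monotonicity of the pseudo-gradient, which can be lost when a single agent changes the unit of its cost.

This work gives a fully distributed algorithm which requires only that the game *can be made* monotone, by smooth increasing transformations of the individual costs that no agent knows. This covers Rosen's weighted condition with unknown weights. Agents exchange only decision variables and tune no step size. The shared constraints may be smooth convex inequalities and linear equalities.

If the transformed game is strongly monotone, then for all private initial multipliers and dual gains every accumulation point is a GNE. At most $C\varepsilon^{-4}$ iterates fail to be $\varepsilon$-GNEs, where $C$ is polynomial in the problem parameters. If the transformed game is merely monotone and the multipliers start at zero, the fraction of such iterates vanishes at a polynomial rate. Each agent learns a weight for its cost by online gradient ascent on the part of the monotonicity inequality that it can observe.

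## 1. Introduction

In a Generalized Nash Equilibrium Problem (GNEP), agents minimize their own costs under shared constraints. Most distributed methods make them agree on a Lagrange multiplier for each constraint. Yin [1] showed that this agreement can be dropped. Every agent integrates the constraint values privately, and for strongly monotone games with linear equality constraints the dynamics still reach a GNE.

A second agreement remains hidden in the hypothesis. Monotonicity concerns a sum of terms, each measured in the cost units of a different agent. If one robot minimizes time and another minimizes energy, the hypothesis fixes an exchange rate between seconds and joules. The equilibria do not depend on that rate, but convergence does (Example 1). Agents with private costs have no evident way to choose it.

This work asks whether distributed agents can reach a GNE whenever their *preferences* have a monotone representation, even though they hold a different one. The answer is affirmative. The proof uses the freedom identified in [1]: agents who need not agree on multipliers can rescale their own costs while the algorithm runs.

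### 1.1 Overview

There are three contributions.

1. **An algorithm with no common scale.** Algorithm 1 exchanges only decision variables and uses no Lipschitz constant or monotonicity modulus. Theorem 1 gives polynomial bounds whenever some weighting available to the agents makes the game monotone.
2. **Ordinally monotone games.** One explicit version of the algorithm handles all $C^3$ transformations of the costs with positive derivative. In the strongly monotone case, another handles arbitrary positive $C^1$ weights (Theorem 2).
3. **Convergence to a single equilibrium.** In the strongly monotone case with finitely many learned parameters, generic costs make every trajectory converge to one GNE (Proposition 1).

We know of no earlier distributed GNE algorithm with such a guarantee, even for unknown constant weights and one linear constraint.

## 2. Generalized Nash Equilibrium Problem (GNEP)

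### 2.1 Main Existing Algorithms

Rosen [4] introduced monotonicity with agent-specific weights. His gradient dynamics use these weights and a common multiplier. The distributed methods of [5, 6] obtain a common multiplier by consensus and compute a variational GNE (v-GNE). Merely monotone games are treated in [7], and recent work on nonlinear shared constraints includes [8, 9].

Multiplier exchange was removed in [1, 2] for linear equality constraints. For quadratic games with linear inequalities, [1] proves boundedness, and [3] proves convergence under a condition on the limiting multiplier differences.

Hall, Nax and Bolognani [10] explain that selecting the v-GNE presupposes comparable costs. For games without shared constraints, Barakat [11] studies dynamics that are invariant under increasing transformations, and proves convergence under additional structure, notably an ordinal potential. The hidden monotone games of [12] are a different class, in which decisions are reparametrized by known maps.

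| Approach | Requirement on the costs | Shared constraints | Multipliers |
|---|---|---|---|
| Rosen [4] | Strongly monotone with known constant weights | Convex | Central |
| Consensus [5, 6] | Strongly monotone as given | Linear or separable convex | Exchanged |
| No sharing [1–3] | Strongly monotone as given | Linear | Private |
| This work | Monotone after unknown transformations | Convex | Private |

*Table 1. The closest existing algorithms.*

The analysis borrows several tools. The extrapolation step is Malitsky's [13], and residual-based Lyapunov functions for it appear in [14]. The weight update is online gradient ascent [15] with adaptive steps in the spirit of [16]. Lemma 2 is a discrete form of the difference-vector argument of [1], and Lemma 4 uses a multi-step drift argument as in [17]. Updating a parameter from the Lyapunov term it multiplies is classical in adaptive control [18], and online learning has been used to choose preconditioners in convex minimization [19]. Here the agents separately learn the representation of the costs on which monotonicity depends.

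### 2.2 Problem Formulation

Agent $v\in[N]$ solves

$$
\min_{z_v\in Z_v} f_v(z_v,z_{-v})\quad\text{s.t.}\quad g^i(z)\le 0\ \ (1\le i\le p),\qquad g^i(z)=0\ \ (p<i\le m). \tag{1}
$$

Let $Z=\prod_v Z_v\subset\mathbb R^n$, and let $\Omega\subseteq Z$ be the feasible set. Write $F_v=\nabla_{z_v}f_v$ and $g=(g^1,\dots,g^m)$.

Let $\mathcal V_i\ne\emptyset$ be the set of agents whose decisions enter $g^i$, and let $I_v=\{i:v\in\mathcal V_i\}$. Agent $v$ knows $f_v$, $Z_v$ and $g_v=(g^i)_{i\in I_v}$. It receives the decisions on which these functions depend. The Jacobian of $g_v$ with respect to $z_v$ is $J_v$.

Multipliers lie in $\Lambda=\mathbb R^p_{\ge0}\times\mathbb R^{m-p}$. The restriction of $\nu\in\Lambda$ to $I_v$ is denoted by $\nu_{[v]}\in\Lambda_v$. The symbols $P_X$ and $\mathcal N_X$ denote projection onto $X$ and its normal cone. A point $z\in\Omega$ solves $VI(\Omega,H)$ if $\langle H(z),z'-z\rangle\ge0$ for all $z'\in\Omega$. A v-GNE is a solution of $VI(\Omega,F)$.

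**Assumption 1.**

(i) Each $Z_v$ is nonempty, compact and convex.

(ii) The functions $f_v$ and $g^i$ are $C^1$ near $Z$, and $F_v$ and $\nabla g^i$ are Lipschitz on $Z$. The function $g^i$ is convex for $i\le p$ and affine for $i>p$.

(iii) There is $\varsigma>0$ such that $\min_{z\in Z}\langle\nu,g(z)\rangle\le-\varsigma\|\nu\|$ for all $\nu\in\Lambda$.

Without equalities, (iii) is Slater's condition. With equalities, it holds if their gradients are independent and some Slater point lies in the interior of $Z$.

**Definition 1 (Approximate GNE).** A point $z\in Z$ is an *$\varepsilon$-GNE* if it violates no constraint by more than $\varepsilon$, and no agent can lower its cost by more than $\varepsilon$ through a deviation in $Z_v$ that increases no violation. A $0$-GNE is a GNE.

### 2.3 Ordinally Monotone Games

We consider games for which there are positive functions $r_v^\circ$ and a number $\delta\ge0$ such that

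$$
\sum_{v=1}^N\big\langle r_v^\circ(z)F_v(z)-r_v^\circ(z')F_v(z'),\,z_v-z_v'\big\rangle\ \ge\ \delta\|z-z'\|^2\qquad\forall z,z'\in Z. \tag{2}
$$

Ordinary monotonicity is the case $r_v^\circ\equiv1$. Rosen's diagonal strict concavity on $Z$ implies (2) with constant weights, and his Jacobian criterion gives $\delta>0$.

**Definition 2 (Ordinally Monotone Game).** The game is *ordinally monotone* if there are $C^3$ functions $\phi_v$ on the intervals $f_v(Z)$, with $\phi_v'>0$, such that the costs $\phi_v\circ f_v$ define a monotone game. Equivalently, (2) holds with $r_v^\circ=\phi_v'\circ f_v$. It is *ordinally strongly monotone* if $\delta>0$ can be achieved.

These transformations leave the GNEs unchanged. The given costs need not be convex in the agents' own decisions.

**Example 1 (A change of units).** Let $Z=[-1,1]^2$ and

$$
f_1=\tfrac52z_1^2+2z_1z_2,\qquad f_2=c\,(\tfrac12z_2^2+2z_1z_2),
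$$

with the shared constraint $a^\top z=0$. For $c=1$ the game is strongly monotone.

Now take $c=4$. Near the origin, the dynamics of [1] are $\dot z_v=-F_v(z)-a_v\lambda_v$ and $\dot\lambda_v=a^\top z$. The difference $\lambda_1-\lambda_2$ is constant, and the remaining system has characteristic polynomial

$$
s^3+9s^2+(4+\|a\|^2)s+4a_1^2+5a_2^2-10a_1a_2 .
$$

For $a=(6,-6)$ this is $(s+9)(s^2+76)$. Almost every trajectory starting near the origin then oscillates forever across the constraint. For $a=(t,t)$ with $t\ne0$, the constant term is negative, so the origin is unstable for every common dual gain.

**Remark 1.** Multiplier consensus does not remove the difficulty, as the imitation idea of [20] shows. Let $H(y)=Ay+c$ with $\|A\|\le1$. Take two agents with $x,y\in[0,1]^d$, the constraint $x=y$, and

$$
F_1=4(x-y)-2y+H(y),\qquad F_2=2(y-x)+2y.
$$

With weights $(1,2)$, the quadratic form in (2) is at least $4\|x-y\|^2-3\|x-y\|\|y\|+\|y\|^2$, so $\delta>0$. Yet the v-GNEs are the solutions of $VI([0,1]^d,H)$, a PPAD-hard problem [20].

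### 2.4 KKT System and GNEs

For $z\in Z$ and $\mu_v\in\Lambda_v$, define the KKT residual

$$
\mathcal R(z,\mu)=\|P_\Lambda g(z)\|+\sum_v\Big[\operatorname{dist}\big(0,\,F_v(z)+J_v(z)^\top\mu_v+\mathcal N_{Z_v}(z_v)\big)+\sum_{i\in I_v}|(\mu_v)_i\,g^i(z)|\Big].
$$

**Lemma 1 (Small residuals give approximate GNEs).** *Under Assumption 1, suppose that (2) holds with $1\le r_v^\circ\le\bar r$. Then $z$ is an $\varepsilon$-GNE with $\varepsilon=\bar r\,(2+\operatorname{diam}Z)\,\mathcal R(z,\mu)$.*

*Proof.* The first term of $\mathcal R$ bounds all violations. Let $z'=(y,z_{-v})\in Z$ increase no violation. By convexity,

$$
\langle J_v(z)^\top\mu_v,y-z_v\rangle\le\langle\mu_v,g_v(z')-g_v(z)\rangle\le2\mathcal R .
$$

Hence $\langle F_v(z),y-z_v\rangle\ge-(2+\operatorname{diam}Z)\mathcal R$. For $z''$ on the segment from $z$ to $z'$, (2) gives

$$
r_v^\circ(z'')\langle F_v(z''),y-z_v\rangle\ge r_v^\circ(z)\langle F_v(z),y-z_v\rangle\ge-\varepsilon .
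$$

Divide by $r_v^\circ(z'')\ge1$ and integrate along the segment. ∎

## 3. A Fully Distributed Algorithm

### 3.1 Preliminaries

Let $\ell^2_+$ be the cone of nonnegative square-summable sequences. A *dictionary* for agent $v$ is a Lipschitz map $\varphi_v:Z\to\ell^2_+$ that the agent can evaluate and whose first coordinate equals $1$. It defines the weights

$$
r_v(z;\theta)=1+\langle\theta,\varphi_v(z)\rangle\ge1,\qquad\theta\in\ell^2_+ .
$$

The one-entry dictionary $\varphi_v=(1)$ gives Rosen's constant weights. Section 5 constructs dictionaries for the larger classes.

**Assumption 2.** Inequality (2) holds with $r_v^\circ=r_v(\cdot\,;\theta_v^\circ)$ for some unknown $\theta_v^\circ\in\ell^2_+$. Moreover, one of the following holds.

(a) $\delta>0$.

(b) $\delta=0$, and either all initial multipliers are zero or each $g^i$ is a sum of functions of single agents' decisions. The latter includes all linear constraints.

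### 3.2 The Algorithm

Fix an exponent $\beta\in(0,1/18)$. The same value, for example $1/36$, works for every game.

**Algorithm 1** (for each agent $v$).

**Input:** any $z_v^1\in Z_v$, $\lambda_v^1\in\Lambda_v$ and $\sigma_v>0$. Set $z_v^0=z_v^1$, $\theta_v^1=0$ and $s_v^1=\eta_v^0=1$.

For $k=1,2,\dots$:

1. $\eta_v^k=\max\{\eta_v^{k-1},\ (s_v^k)^{2\beta},\ \|\lambda_v^k\|^{3/2}\}$.
2. $\hat z_v^k=P_{Z_v}\big[z_v^k+(\eta_v^{k-1}/\eta_v^k)(z_v^k-z_v^{k-1})\big]$. Exchange $\hat z_v^k$ with the neighbors.
3. $\lambda_v^{k+1}=P_{\Lambda_v}\big[\lambda_v^k+\sigma_v\,g_v(\hat z^k)\big]$.
4. $z_v^{k+1}=P_{Z_v}\big[z_v^k-\big(r_v(\hat z^k;\theta_v^k)F_v(\hat z^k)+J_v(\hat z^k)^\top\lambda_v^{k+1}\big)/\eta_v^k\big]$. Exchange $z_v^{k+1}$.
5. With $u_v^k=z_v^{k+1}-z_v^k$, set $h_v^k=\langle F_v(z^{k+1}),u_v^k\rangle\,\varphi_v(z^{k+1})-\langle F_v(z^k),u_v^k\rangle\,\varphi_v(z^k)$.
6. $s_v^{k+1}=s_v^k+\|h_v^k\|+\|u_v^k\|^2$.
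7. Let $\theta_v^{k+1}$ be the projection of $\theta_v^k+(s_v^{k+1})^{-2/3}h_v^k$ onto $\{\theta\in\ell^2_+:\|\theta\|\le(s_v^{k+1})^\beta\}$.

The last projection takes the positive part and rescales it if necessary. As in the forward–backward scheme of [1], each round has two exchanges of decision variables.

To see the purpose of Line 7, evaluate the left side of (2) at two consecutive iterates, using the current weights. Agent $v$'s term is affine in $\theta_v$, and its gradient is $h_v^k$. No agent knows the sum or its sign. However, if every agent has small regret on its own term, the sum is on average almost as large as under the unknown correct weights. This averaged form of monotonicity suffices for convergence.

## 4. Convergence Analysis

Assumptions 1 and 2 hold in Sections 4.1–4.5. The letter $C$ denotes a constant that may change from line to line. It is bounded by a polynomial, depending only on $\beta$, in the following parameters:

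- $N$, $m$, $\operatorname{diam}Z$ and $1/\varsigma$;
- the suprema of the norms and the Lipschitz constants of $F_v$, $g^i$, $\nabla g^i$ and $\varphi_v$ on $Z$;
- $\sigma_v$, $1/\sigma_v$, $\|\lambda_v^1\|$, $\|\theta_v^\circ\|$ and, in case (a), $1/\delta$.

Fix a horizon $K\ge1$, and put

$$
\xi^k=z^{k+1}-\hat z^k,\qquad\tau_v^k=\frac{\sigma_v}{\eta_v^k},\qquad S=1+\sum_{k=1}^K\|u^k\|^2,\qquad\rho=\frac23+2\beta<1,
$$

where $u^k=z^{k+1}-z^k$. The plan is to bound every error by $CS^\rho$. Since projections are nonexpansive, Line 2 gives

$$
\|\xi_v^k\|\le\big\|u_v^k-(\eta_v^{k-1}/\eta_v^k)\,u_v^{k-1}\big\|\le\|u_v^k\|+\|u_v^{k-1}\|. \tag{3}
$$

### 4.1 Reference Multiplier and Deviations

For the analysis only, define

$$
\nu^1=0,\qquad\nu^{k+1}=P_\Lambda[\nu^k+g(\hat z^k)],\qquad\Delta_v^k=\lambda_v^k/\sigma_v-\nu^k_{[v]} .
$$

**Lemma 2 (Bounded variation of the deviations).** *The equality components of $\Delta_v^k$ are constant. The inequality components are nonnegative and nonincreasing. Hence $\|\Delta^k\|\le C$ and $\sum_{k\ge1}\|\Delta^{k+1}-\Delta^k\|\le C$.*

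*Proof.* The sequences $\lambda_v^k/\sigma_v$ and $\nu^k_{[v]}$ obey the same recursion. On an equality component it is a translation. On an inequality component it is nondecreasing and 1-Lipschitz, and the initial difference is nonnegative. ∎

Lemma 2 and Lines 1, 3 and 7 give

$$
\|\theta_v^k\|\le(\eta_v^k)^{1/2},\qquad\|\lambda_v^{k+1}\|+\|\nu_{[v]}^{k+1}\|\le C(\eta_v^k)^{2/3}. \tag{4}
$$

Treat $\nu$ as an extra block with index $0$. Write $x=(z,\nu)$, with $x_v=z_v\in X_v=Z_v$ and $x_0=\nu\in X_0=\Lambda$. Set $\tau_0^k=1$ and $u_0^k=\nu^{k+1}-\nu^k$. The symbol $u^k$ continues to denote only the primal increment. Define

$$
G_v^k(z,\nu)=\sigma_v^{-1}r_v(z;\theta_v^k)F_v(z)+J_v(z)^\top(\nu_{[v]}+\Delta_v^{k+1}),\qquad G_0^k(z,\nu)=-g(z).
$$

Then every block $a\in\{0,\dots,N\}$ satisfies

$$
x_a^{k+1}=P_{X_a}\big[x_a^k-\tau_a^k\,G_a^k(\hat z^k,\nu^{k+1})\big]. \tag{5}
$$

The operator $G^k$ need not be monotone at any time.

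### 4.2 Learning the Weights

**Lemma 3 (Variation and regret).** *For each $v$,*

$$
s_v^{K+1}\le CS,\qquad\sum_{k=1}^K\|\theta_v^{k+1}-\theta_v^k\|\le CS^{1/3}.
$$

*If $\theta^\star\in\ell^2_+$ and $\|\theta^\star\|\le C$, then for all $K'\le K$,*

$$
\sum_{k=2}^{K'}\langle\theta^\star-\theta_v^k,h_v^k\rangle\le CS^\rho .
$$

*Proof.* We omit the index $v$ on $s$, $h$ and $\theta$, and write $\gamma_k=(s^{k+1})^{-2/3}$.

**1. Variation.** The maps $F_v$ and $\varphi_v$ are bounded and Lipschitz, so $\|h^k\|\le C\|u^k\|^2\le C$. This gives $s^{K+1}\le CS$. The sets in Line 7 increase with $k$, so $\|\theta^{k+1}-\theta^k\|\le\gamma_k\|h^k\|$. Finally,

$$
\sum_{k=1}^K\gamma_k\|h^k\|\le\sum_{k=1}^K\frac{s^{k+1}-s^k}{(s^{k+1})^{2/3}}\le3(s^{K+1})^{1/3}.
$$

**2. Regret.** The rounds with $(s^{k+1})^\beta<\|\theta^\star\|$ form an initial segment. On it, $\|\theta^k\|\le\|\theta^\star\|$ and $\sum\|h^k\|\le\|\theta^\star\|^{1/\beta}$. These rounds contribute at most $C$.

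In later rounds $\theta^\star$ belongs to the set in Line 7. Nonexpansiveness then gives

$$
\langle\theta^\star-\theta^k,h^k\rangle\le\frac{\|\theta^k-\theta^\star\|^2-\|\theta^{k+1}-\theta^\star\|^2}{2\gamma_k}+\frac{\gamma_k}2\|h^k\|^2 .
$$

Here $1/\gamma_k$ is nondecreasing and $\|\theta^k-\theta^\star\|\le2(s^{K+1})^\beta$. Summation by parts bounds the total by $2(s^{K+1})^{2\beta+2/3}+CS^{1/3}\le CS^\rho$. ∎

### 4.3 Growth of the Multipliers

The next estimate does not use monotonicity.

**Lemma 4 (Multiplier and step-size bounds).** *Let $\bar\eta=\max_v\eta_v^K$. Then $\bar\eta\le CS^{2\beta}$, and $\|\nu^k\|+\|\lambda_v^k\|\le CS^\beta$ for $k\le K+1$.*

*Proof.*

**1. One step.** Let $k\le K$ and $\tilde z\in Z$. Line 4 and (4) give $\eta_v^k\|u_v^k\|\le C(\eta_v^k)^{2/3}$. The first inequality in (3) therefore gives $\|\xi_v^k\|\le C(\eta_v^k)^{-1/3}$, and so $\|\nu_{[v]}^{k+1}\|\,\|\xi_v^k\|\le C\bar\eta^{1/3}$.

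Write $z^{k+1}-\tilde z=(\hat z^k-\tilde z)+\xi^k$. Convexity of the constraints and (4) yield

$$
\sum_v\langle G_v^k(\hat z^k,\nu^{k+1}),z_v^{k+1}-\tilde z_v\rangle\ge\langle\nu^{k+1},g(\hat z^k)-g(\tilde z)\rangle-C\bar\eta^{1/2}.
$$

By (5), the $v$-th term on the left is at most $(\|z_v^k-\tilde z_v\|^2-\|z_v^{k+1}-\tilde z_v\|^2)/(2\tau_v^k)$. Since $\Lambda$ is a cone,

$$
\langle\nu^{k+1},g(\hat z^k)\rangle=\langle\nu^{k+1},\nu^{k+1}-\nu^k\rangle\ge\tfrac12\big(\|\nu^{k+1}\|^2-\|\nu^k\|^2\big).
$$

Consequently,

$$
\frac{\|\nu^{k+1}\|^2-\|\nu^k\|^2}2\le\langle\nu^{k+1},g(\tilde z)\rangle+C\bar\eta^{1/2}+\sum_v\frac{\|z_v^k-\tilde z_v\|^2-\|z_v^{k+1}-\tilde z_v\|^2}{2\tau_v^k}. \tag{6}
$$

**2. A window of steps.** Let $T=\lceil\bar\eta^{1/2}\rceil$ and $j+T\le K+1$. Choose $\tilde z$ with $\langle\nu^j,g(\tilde z)\rangle\le-\varsigma\|\nu^j\|$, and sum (6) over $j\le k<j+T$. In this window $\|\nu^{k+1}-\nu^j\|\le CT$. Since $1/\tau_v^k$ is nondecreasing, the last terms of (6) sum to at most $C\bar\eta\le CT^2$. Thus

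$$
\tfrac12\big(\|\nu^{j+T}\|^2-\|\nu^j\|^2\big)\le T\big(C_0T-\varsigma\|\nu^j\|\big)
$$

for a fixed $C_0\le C$.

If $\|\nu^j\|\ge C_0T/\varsigma$, then $\|\nu^{j+T}\|\le\|\nu^j\|$. Otherwise $\|\nu^{j+T}\|\le(C_0/\varsigma+\max_Z\|g\|)T$. The latter bound also holds for the first $T$ iterates. By induction, $\|\nu^k\|\le C\bar\eta^{1/2}$ for all $k\le K+1$.

**3. Closing the estimate.** Lemma 2 gives the same bound for $\|\lambda_v^k\|$. Line 1 and Lemma 3 now imply $\bar\eta\le CS^{2\beta}+C\bar\eta^{3/4}$. Young's inequality gives $\bar\eta\le CS^{2\beta}$, and the multiplier bounds follow. ∎

### 4.4 Lyapunov Analysis

For block vectors, let $\langle y,y'\rangle_k=\sum_{a=0}^N\tau_a^k\langle y_a,y_a'\rangle$. The corresponding norms satisfy $\|\cdot\|_k\le\|\cdot\|_{k-1}$. Define

$$
b_a^k=-u_a^k/\tau_a^k,\qquad e^k=G^k(x^{k+1})-G^k(\hat z^k,\nu^{k+1}),\qquad w^k=b^k+e^k .
$$

By (5),

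$$
w_a^k\in G_a^k(x^{k+1})+\mathcal N_{X_a}(x_a^{k+1}). \tag{7}
$$

The Lyapunov function is the squared residual $E^k=\|w^k\|_k^2$. It refers to no particular equilibrium, which matters because the equilibrium being approached changes with the weights. For $k\ge2$, let $D^k=\|b^k-b^{k-1}\|_k^2$.

**Lemma 5 (Dissipation).** *We have $\sum_{k=2}^KD^k\le CS^\rho$. In case (a), we also have $S\le C$.*

*Proof.*

**1. One-step inequality.** For $k\ge2$, put

$$
\pi^k=G^k(x^k)-G^{k-1}(x^k),\qquad\Gamma^k=\langle G^k(x^{k+1})-G^k(x^k),\,x^{k+1}-x^k\rangle .
$$

The blocks of $\tilde w=w^{k-1}+\pi^k$ lie in $G_a^k(x^k)+\mathcal N_{X_a}(x_a^k)$. Normal cones are monotone, so (7) gives

$$
2\Gamma^k\le2\langle\tilde w-w^k,b^k\rangle_k=\|\tilde w\|_k^2-E^k-\|\tilde w-b^k\|_k^2+\|e^k\|_k^2 .
$$

Since $b^k-b^{k-1}=e^{k-1}+\pi^k-(\tilde w-b^k)$, we have

$$
\|\tilde w-b^k\|_k^2\ge\tfrac13D^k-\|e^{k-1}\|_k^2-\|\pi^k\|_k^2 .
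$$

Combining the two inequalities gives

$$
E^k+\tfrac13D^k+2\Gamma^k\le E^{k-1}+2\sqrt{E^{k-1}}\,\|\pi^k\|_k+2\|\pi^k\|_k^2+\|e^k\|_k^2+\|e^{k-1}\|_{k-1}^2 . \tag{8}
$$

We bound the sums of these terms up to an arbitrary $K'\le K$.

**2. Drift terms.** The vector $\pi^k$ arises only from changes in $\theta$ and $\Delta$. Hence

$$
\|\pi^k\|_k\le C\big(\|\theta^k-\theta^{k-1}\|+\|\Delta^{k+1}-\Delta^k\|\big).
$$

Lemmas 2 and 3 give $\sum_{k=2}^K\|\pi^k\|_k\le CS^{1/3}$.

**3. Extrapolation terms.** We have $\|e_0^k\|\le C\|\xi^k\|$. Since $\nabla g^i$ depends only on the agents in $\mathcal V_i$,

$$
\|e_v^k\|\le C(\eta_v^k)^{1/2}\|\xi^k\|+C\sum_{i\in I_v}\sum_{v'\in\mathcal V_i}(1+|\nu_i^{k+1}|)\,\|\xi_{v'}^k\| .
$$

Both $v$ and $v'$ belong to $\mathcal V_i$. Applying (4) to each gives $1+|\nu_i^{k+1}|\le C(\eta_v^k)^{1/2}(\eta_{v'}^k)^{1/6}$. Therefore, for a fixed $C_1\le C$,

$$
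\|e^k\|_k^2\le C_1\sum_v(\eta_v^k)^{1/3}\|\xi_v^k\|^2 . \tag{9}
$$

For $k\ge2$, the first inequality in (3) reads $\|\xi_v^k\|\le\tau_v^k\|b_v^k-b_v^{k-1}\|$. Thus $D^k\ge\sum_v\eta_v^k\|\xi_v^k\|^2/\sigma_v$. The terms of (9) with $(\eta_v^k)^{2/3}\ge12C_1\sigma_v$ therefore total at most $D^k/12$.

For each $v$, the remaining rounds form an initial segment on which $\eta_v^k\le C$. On this segment Line 1 gives $s_v^k\le C$, so Line 6 and (3) give $\sum\|\xi_v^k\|^2\le C$. It follows that

$$
\sum_{k=1}^{K'}\|e^k\|_k^2\le C+\frac1{12}\sum_{k=2}^{K'}D^k .
$$

**4. Constraint terms.** The part of $\Gamma^k$ that involves $\nu$ equals

$$
\langle\nu^{k+1},\,g(z^k)-g(z^{k+1})+\nabla g(z^{k+1})u^k\rangle+\langle\nu^k,\,g(z^{k+1})-g(z^k)-\nabla g(z^k)u^k\rangle .
$$

This is nonnegative by convexity. By Lemma 2, the part that involves $\Delta$ satisfies

$$
\sum_v\big\langle(J_v(z^{k+1})-J_v(z^k))^\top\Delta_v^{k+1},u_v^k\big\rangle\ge-\kappa\|u^k\|^2
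$$

with $0\le\kappa\le C$.

In case (b) we can take $\kappa=0$. Indeed, either $\Delta\equiv0$, or the constraints are separable and $J_v(\cdot)^\top\Delta_v^{k+1}$ is the gradient of a convex function of $z_v$ alone.

**5. Cost terms.** Let $\chi=1$ in case (a) and $\chi=0$ in case (b). Choose $t\le C$ such that $t\delta-\kappa\ge\chi$ and $t\sigma_v\ge1$ for all $v$. Put

$$
\theta_v^\star=t\sigma_v\theta_v^\circ+(t\sigma_v-1)(1,0,0,\dots)\in\ell^2_+ .
$$

Then $\sigma_v^{-1}r_v(\cdot\,;\theta_v^\star)=t\,r_v^\circ$.

The cost part of $\Gamma^k$ is affine in $\theta_v^k$, with gradient $\sigma_v^{-1}h_v^k$. By (2), its value at $\theta^\star$ is at least $t\delta\|u^k\|^2$. Together with Step 4, this gives

$$
\Gamma^k\ge\chi\|u^k\|^2-\sum_v\sigma_v^{-1}\langle\theta_v^\star-\theta_v^k,h_v^k\rangle .
$$

By Lemma 3, the subtracted terms sum over $2\le k\le K'$ to at most $CS^\rho$.

**6. Conclusion.** Let $\bar E=\max_{k\le K}E^k$, and note that $E^1\le C$. Summing (8) and inserting Steps 2–5 gives

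$$
E^{K'}+\frac16\sum_{k=2}^{K'}D^k+2\chi\sum_{k=2}^{K'}\|u^k\|^2\le CS^\rho+CS^{1/3}\sqrt{\bar E}.
$$

Choose $K'$ with $E^{K'}=\bar E$. Since $\rho\ge2/3$, Young's inequality gives $\bar E\le CS^\rho$.

Now take $K'=K$ to obtain $\sum_{k=2}^KD^k+\chi S\le CS^\rho$. If $\chi=1$, then $S\le C$ because $\rho<1$. ∎

### 4.5 Convergence of the Residual

Lemma 5 controls second differences. The following discrete Gagliardo–Nirenberg inequality converts this into control of first differences.

**Lemma 6 (Interpolation).** *Let $\|y^k-y^1\|\le R$ for $k\le K+1$, and let $d^k=y^{k+1}-y^k$. Then*

$$
\sum_{k=1}^K\|d^k\|^4\le2R\|d^K\|^3+9R^2\sum_{k=2}^K\|d^k-d^{k-1}\|^2 .
$$

*Proof.* Call the left sum $A$ and the right sum $B$, and assume $y^1=0$. The map $\psi(d)=\|d\|^2d$ satisfies $\|\psi(d)-\psi(d')\|\le\frac32(\|d\|^2+\|d'\|^2)\|d-d'\|$. Summation by parts and the Cauchy–Schwarz inequality give

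$$
A=\langle\psi(d^K),y^{K+1}\rangle-\sum_{k=2}^K\langle\psi(d^k)-\psi(d^{k-1}),y^k\rangle\le R\|d^K\|^3+3R\sqrt{AB}.
$$

Finally, $3R\sqrt{AB}\le(A+9R^2B)/2$. ∎

In the units of its original cost, agent $v$'s multiplier is $\mu_v^{k+1}=\lambda_v^{k+1}/r_v(z^{k+1};\theta_v^k)$. Let $\mathcal R_k=\mathcal R(z^{k+1},\mu^{k+1})$.

**Theorem 1 (Convergence with unknown weights).** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) If $\delta>0$, then*

$$
\sum_{k=1}^\infty\mathcal R_k^4\le C,
$$

*and every accumulation point of $(z^k)$ is a GNE. The multipliers are bounded, the step sizes stay bounded away from zero, and $(\theta^k,\Delta^k)$ converges to some $(\bar\theta,\bar\Delta)$. The accumulation points form a connected set of solutions of $VI(\Omega,\bar F)$, where*

$$
\bar F_v(z)=\sigma_v^{-1}r_v(z;\bar\theta_v)F_v(z)+J_v(z)^\top\bar\Delta_v . \tag{10}
$$

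*(b) If $\delta=0$, then $\sum_{k=1}^K\mathcal R_k^4\le CK^{1/2+9\beta}$ for every $K$.*

*Proof.*

**1. Increments.** For $k\ge2$,

$$
u_v^k-u_v^{k-1}=-\tau_v^k(b_v^k-b_v^{k-1})-(1-\eta_v^{k-1}/\eta_v^k)\,u_v^{k-1}.
$$

Also $\sum_{k\le K}(1-\eta_v^{k-1}/\eta_v^k)^2\le\log\bar\eta$ and $\|u_0^k-u_0^{k-1}\|^2\le D^k$. By Lemmas 4 and 5, the squared second differences of both $z$ and $\nu$ sum to at most $CS^\rho$.

Apply Lemma 6 with $R=\operatorname{diam}Z$ for $z$ and $R=CS^\beta$ for $\nu$. Since single increments are bounded by $C$, we obtain

$$
\sum_{k=1}^K\|u^k\|^4\le CS^\rho,\qquad\sum_{k=1}^K\|u_0^k\|^4\le CS^{\rho+2\beta}. \tag{11}
$$

**2. Residual.** We bound the three parts of $\mathcal R_k$.

For stationarity, multiply (7) by $\sigma_v/r_v(z^{k+1};\theta_v^k)$. This shows that agent $v$'s term is at most $\sigma_v\|w_v^k\|$. By (3) and (9), it is at most $C\bar\eta(\|u^k\|+\|u^{k-1}\|)$.

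For feasibility, the recursion for $\nu$ gives $\|P_\Lambda g(\hat z^k)\|\le\|u_0^k\|$.

For complementarity, Line 3 gives

$$
(\lambda_v^{k+1})_i\,g^i(\hat z^k)=(\lambda_v^{k+1})_i\,\big((u_0^k)_{[v]}+\Delta_v^{k+1}-\Delta_v^k\big)_i .
$$

Now use $\|g(z^{k+1})-g(\hat z^k)\|\le C\|\xi^k\|$, the inequality $|(\mu_v^{k+1})_i|\le|(\lambda_v^{k+1})_i|$, and Lemma 4. They yield

$$
\mathcal R_k\le CS^{2\beta}\big(\|u^k\|+\|u^{k-1}\|\big)+CS^\beta\big(\|u_0^k\|+\|\Delta^{k+1}-\Delta^k\|\big). \tag{12}
$$

By (11) and Lemma 2,

$$
\sum_{k=1}^K\mathcal R_k^4\le CS^{\rho+8\beta}. \tag{13}
$$

**3. Case (b).** The Cauchy–Schwarz inequality and (11) give $S\le C\sqrt{KS^\rho}$, so $S\le CK^{1/(2-\rho)}$. Insert this in (13). For $\beta\le1/18$,

$$
\frac{\rho+8\beta}{2-\rho}=\frac{1+15\beta}{2-3\beta}\le\frac12+9\beta .
$$

**4. Case (a).** Lemma 5 gives $S\le C$ for every $K$, so (13) proves the summability claim. Lemma 4 bounds the multipliers and the inverse step sizes. Lemmas 2 and 3 show that $\Delta^k$ and $\theta^k$ have finite total variation and hence converge.

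The multipliers $\mu^k$ are bounded, $\mathcal R_k\to0$, and normal cones have closed graphs. Every accumulation point of $(z^k)$ therefore has residual zero for some $\mu$. By Lemma 1 it is a GNE.

By (3), (9) and (11), we have $w^k\to0$. Passing to the limit along a subsequence in (7) gives the KKT conditions of $VI(\Omega,\bar F)$, which are sufficient because the constraints are convex. Finally, a bounded sequence in $\mathbb R^n$ whose increments tend to zero has a connected set of accumulation points. ∎

**Remark 2.** If $m=0$ and $\delta>0$, then (12) gives $\sum_k\mathcal R_k^2\le C$. For a Nash equilibrium $z^\star$, (2) gives $\delta\|z^{k+1}-z^\star\|\le C\mathcal R_k$. Hence the equilibrium is unique and $\sum_k\|z^k-z^\star\|^2\le C$.

### 4.6 Convergence to a Single GNE

The limiting operator (10) need not be monotone, and its parameters depend on the trajectory. To obtain a single limit, we rule out continua of solutions for all parameter values at once.

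**Proposition 1 (Generic convergence).** *Fix $Z$ and $g$ as in Assumption 1, and a closed ball $U$ containing $Z$ in its interior. Suppose that each dictionary has finitely many entries and the form $\varphi_v(z)=\Phi_v(z,f_v(z))$, with $\Phi_v$ fixed, nonnegative and Lipschitz. There is a residual set of cost profiles $f\in C^2(U)^N$ with the following property. Whenever Assumption 2(a) holds, $(z^k)$ converges to a GNE for all initial conditions and all gains $\sigma_v$.*

For constant weights, Assumption 2(a) defines an open subset of $C^2(U)^N$. The conclusion therefore holds for generic games in that class.

*Proof.* Regard $q=(\sigma,\bar\theta,\bar\Delta)\in\mathbb R^d$ as a free parameter in (10). Its range is a countable union of compact sets $Q$.

**1. Exceptional profiles.** Fix one such $Q$, a coordinate $j\in[n]$, and distinct numbers $c=(c_0,\dots,c_d)$. Call $f$ *exceptional* if, for some $q\in Q$, the problem $VI(\Omega,\bar F)$ has solutions $\zeta^0,\dots,\zeta^d$ whose $j$-th coordinates are $c_0,\dots,c_d$. By compactness, the exceptional profiles form a closed set.

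**2. A dimension count.** Let $L=(d+1)(n+N)$ and

$$
Y_c=\big\{(q,(y^l,t^l)_{l=0}^d)\in\mathbb R^d\times(\mathbb R^n\times\mathbb R^N)^{d+1}:\ (P_\Omega y^l)_j=c_l\ \ \forall l\big\}.
$$

Eilenberg's inequality [21, 2.10.25] implies that almost every fiber of a Lipschitz map $\mathbb R^{d+L}\to\mathbb R^{d+1}$ has $\sigma$-finite $(L-1)$-dimensional Hausdorff measure. Fix $c$ for which $Y_c$ has this property.

Choose smooth functions $\chi_l$ equal to $1$ near $c_l$ and to $0$ near the other entries of $c$. For $(\alpha,\gamma)\in\mathbb R^L$, perturb $f_v$ by

$$
\sum_{l=0}^d\chi_l\big((z)_j\big)\big(\langle\alpha_v^l,z_v\rangle+\gamma_v^l\big).
$$

Suppose that the perturbed profile is exceptional. Using that profile, put $y^l=\zeta^l-\bar F(\zeta^l)$, and let $t^l$ be its cost vector at $\zeta^l$. Then $\zeta^l=P_\Omega y^l$, so $(q,y,t)\in Y_c$. In terms of the unperturbed costs,

$$
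\alpha_v^l=\frac{\sigma_v\big(\zeta_v^l-y_v^l-J_v(\zeta^l)^\top\bar\Delta_v\big)}{1+\langle\bar\theta_v,\Phi_v(\zeta^l,t_v^l)\rangle}-F_v(\zeta^l),\qquad\gamma_v^l=t_v^l-f_v(\zeta^l)-\langle\alpha_v^l,\zeta_v^l\rangle .
$$

Thus $(\alpha,\gamma)$ lies in a locally Lipschitz image of a subset of $Y_c$, which is a null set in $\mathbb R^L$. The exceptional profiles are therefore nowhere dense.

**3. Conclusion.** Remove the exceptional profiles for all $Q$, all $j$, and a countable dense set of such $c$. A residual set remains.

A connected set with more than one point projects onto a nondegenerate interval in some coordinate, and that interval contains all entries of one of the chosen $c$. For the remaining profiles, every nonempty connected set of solutions of $VI(\Omega,\bar F)$ is therefore a point, whatever the value of $q$. Apply Theorem 1(a). ∎

## 5. Convergence in Ordinally Monotone Games

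It remains to give a dictionary that works without knowledge of the transformations. Let $B(t)=\max\{1-|t|,0\}$, and define

$$
\Phi(t)=\Big(1,\ \big(2^{-5j/4}B(2^jt-l)\big)_{j\ge0,\ l\in\mathbb Z}\Big),\qquad\varphi_v(z)=\Phi(f_v(z)). \tag{14}
$$

Level $j$ has norm at most $2^{-5j/4}$ and Lipschitz constant at most $\sqrt2\,2^{-j/4}$. Hence $\Phi:\mathbb R\to\ell^2_+$ is bounded and Lipschitz, with absolute constants. An agent evaluates (14) from its own cost value.

**Lemma 7 (Representation of weights).** *Let $\omega\ge2$ be a $C^2$ function on a compact interval $I$, with $|\omega|,|\omega'|,|\omega''|\le M$. Then $\omega=1+\langle\theta,\Phi(\cdot)\rangle$ on $I$ for some $\theta\in\ell^2_+$ whose norm is bounded by a polynomial in $M$ and $|I|$.*

*Proof.* Extend $\omega$ affinely outside $I$, so that $\omega'$ is $M$-Lipschitz on $\mathbb R$. Let $j_0$ be the least integer with $2^{j_0}\ge4M$. Let $I'\supseteq I$ be the smallest interval with endpoints in $2^{-j_0}\mathbb Z$. On $I'$ we have $7/4\le\omega\le M+1$.

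For $j\ge j_0$, let $L_j\omega$ be the piecewise linear interpolant on the grid $2^{-j}\mathbb Z\cap I'$. Then $|L_j\omega-\omega|\le M4^{-j}/8$. Put $\omega_j=L_j\omega-1-M4^{-j}$. On $I'$,

$$
0\le\omega_{j_0}\le M,\qquad0\le\omega_j-\omega_{j-1}\le4M4^{-j},\qquad\omega-1=\omega_{j_0}+\sum_{j>j_0}(\omega_j-\omega_{j-1}).
$$

Each summand is nonnegative and piecewise linear on its grid. It is therefore a nonnegative combination of the entries of $\Phi$ at that level.

Level $j$ uses at most $2^j(|I|+2)$ entries. The coefficients are at most $M2^{5j_0/4}$ at level $j_0$, and at most $4M2^{-3j/4}$ at level $j>j_0$. Thus

$$
\|\theta\|^2\le(|I|+2)M^2\Big(2^{7j_0/2}+16\sum_{j\ge0}2^{-j/2}\Big).
$$

Since $2^{j_0}\le8M$, the claim follows. ∎

In Definition 2, multiply all $\phi_v$ by one constant so that $\phi_v'\ge2$. Let $M$ bound their first three derivatives, and let $\delta$ be the resulting modulus. In the next theorem, $M$ and the Lipschitz constants of the $f_v$ replace $\|\theta_v^\circ\|$ and the dictionary bounds in the list of parameters.

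**Theorem 2 (Global convergence in ordinally monotone games).** *Let Assumption 1 hold, and let every agent run Algorithm 1 with the dictionary (14).*

1. *Suppose that the game is ordinally strongly monotone. For all initial decisions, initial multipliers and gains, every accumulation point of $(z^k)$ is a GNE. For every $\varepsilon\in(0,1)$, at most $C\varepsilon^{-4}$ iterates fail to be $\varepsilon$-GNEs.*
2. *Suppose that the game is ordinally monotone, and that the multipliers start at zero or the constraints are separable. For every $\varepsilon\in(0,1)$, the fraction of the first $K$ iterates that fail to be $\varepsilon$-GNEs is at most $C\varepsilon^{-4}K^{-1/2+9\beta}$.*

*There are also dictionaries, independent of the costs, for which the conclusions of part 1 hold whenever (2) is satisfied with $\delta>0$ and each $r_v^\circ$ is a positive $C^1$ function of the decisions available to agent $v$. In this case the constant is finite, but no polynomial bound is claimed.*

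*Proof.*

**1. Ordinal transformations.** Apply Lemma 7 to $\omega=\phi_v'$ on $I=f_v(Z)$. This verifies Assumption 2 with polynomially bounded $\|\theta_v^\circ\|$. By Lemma 1, if $z^{k+1}$ is not an $\varepsilon$-GNE, then $\mathcal R_k>\varepsilon/C$. Parts 1 and 2 now follow from Theorem 1.

**2. General weights.** Choose a cube containing the range of the decisions available to agent $v$. List the tensor Bernstein basis polynomials of all degrees on this cube as $B_1,B_2,\dots$, and take

$$
\varphi_v=\big(1,(2^{-j}B_j/\|B_j\|_{C^1})_{j\ge1}\big).
$$

Scale all $r_v^\circ$ by one constant so that they are at least $1$ on their cubes. The Bernstein approximations of $r_v^\circ-1$ have nonnegative coefficients and converge in $C^1$.

Since $F_v$ is bounded and Lipschitz, a sufficiently close approximation changes the weighted pseudo-gradient by a map with Lipschitz constant at most $\delta/2$. Assumption 2(a) then holds with modulus $\delta/2$, and Theorem 1 and Lemma 1 apply. ∎

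**Remark 3.** In part 1, finitely many levels suffice. The truncated weight $1+\omega_j$ differs from $\omega$ by a function whose supremum norm and Lipschitz constant are at most $2M2^{-j}$. A number of levels logarithmic in the parameters therefore preserves the modulus $\delta/2$. Each round changes at most four coefficients per level, followed by a rescaling.

## 6. Conclusion and Discussion

Distributed agents can reach generalized Nash equilibria without agreeing on multipliers or on a scale of cost. It suffices that their preferences admit a smooth strongly monotone representation. With a merely monotone representation, they are at an approximate equilibrium in all but a vanishing fraction of rounds. The reason is that the monotonicity inequality splits into terms, each visible to one agent and linear in that agent's weight.

Unit weights give a method without multiplier sharing for strongly monotone games with convex shared constraints, a setting proposed for future work in [1]. That statement concerns Algorithm 1, not the unmodified dynamics of [1].

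### 6.1 Future Work

The polynomials bounding $C$ have high degree, and the rates are not claimed to be optimal. With shared constraints, convergence to a single point is proved for generic costs and finite dictionaries. In general, Theorem 1(a) gives convergence to a connected set of GNEs. Convergence of the whole sequence in the merely monotone case remains open, as do extensions to noisy gradients and asynchronous updates.

## References

[1] S.-A. Yin. *Distributed GNEP Algorithms without Multiplier Sharing and Applications to Multi-Robot Coordination and Contextual Bandit-Based Active Learning.* Ph.D. thesis, University of Minnesota, 2026. arXiv:2606.00759.

[2] S.-A. Yin, M. Hong and N. Elia. Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers. *American Control Conference*, 2026. arXiv:2608.29388.

[3] S.-A. Yin. Input-to-state stability framework for fully distributed primal-dual dynamics for quadratic GNEPs without multiplier consensus. arXiv:2609.06983, 2026.

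[4] J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33:520–534, 1965.

[5] P. Yi and L. Pavel. An operator splitting approach for distributed generalized Nash equilibria computation. *Automatica*, 102:111–121, 2019.

[6] M. Bianchi and S. Grammatico. Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents. *Automatica*, 129:109660, 2021.

[7] P. Yi and L. Pavel. Distributed generalized Nash equilibria computation of monotone games via preconditioned proximal point algorithms. arXiv:1705.01624, 2017.

[8] W. Li, L. Pavel, P. J. Antsaklis and H. Lin. On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking. arXiv:2611.34757, 2026.

[9] T. Tatarenko, P. Latafat and A. Bemporad. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172, 2026.

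[10] S. Hall, H. H. Nax and S. Bolognani. Fair selection of generalized Nash equilibria: a comparability perspective. arXiv:2611.09060, 2026.

[11] A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.

[12] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023. arXiv:2312.16609.

[13] Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM Journal on Optimization*, 25:502–520, 2015.

[14] Y. Cai and W. Zheng. Accelerated single-call methods for constrained min-max optimization. *ICLR*, 2023.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[16] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

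[17] X. Wei, H. Yu and M. J. Neely. Online primal-dual mirror descent under stochastic constraints. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 4(2), 2020.

[18] K. S. Narendra and A. M. Annaswamy. *Stable Adaptive Systems.* Prentice Hall, 1989.

[19] W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. *COLT*, 2025.

[20] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. Improved hardness results for min-max optimization with coupled constraints. arXiv:2411.03248.

[21] H. Federer. *Geometric Measure Theory.* Springer, 1969.
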